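# What Do Concurrent Common Trends Identify? Dynamic Effects without Strict Exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-way fixed effects (TWFE) regressions require only that baseline outcome changes be unrelated to treatment changes over the same dates. This paper determines what such concurrent restrictions identify. They hold exactly, despite arbitrarily strong feedback, in models where the treatment accumulates in response to stationary latent factors. Imposed at all horizons, they identify every linear dynamic effect, and every cohort-time effect under staggered adoption. Imposed on all contrasts across dates, they identify arbitrary nonlinear effects of the treatment history, provided that later treatment is not selected on earlier gains. Under that kind of selection, they still identify average distributed-lag coefficients. I characterize the sets of contrasts that suffice for nonparametric identification and show that, for continuous treatments, no pattern of pre-trends refutes the model. Pre-trends instead determine the bias correction.

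## 1 Introduction

An association between outcome changes and future treatment changes is usually read as evidence that a panel design has failed. Ishimaru (2021) shows that the TWFE coefficient does not formally require this association to vanish. Its common trends assumption compares, at each horizon, only *concurrent* changes. He argues that the assumptions at all horizons together come close to strict exogeneity, because feedback would otherwise have to cancel by coincidence. He also finds first-difference (FD) and TWFE coefficients hard to interpret when effects are dynamic, and leaves robust methods for general treatment paths as an open problem.

This paper shows that the gap between concurrent common trends and strict exogeneity is large, that it contains standard economic models, and that dynamic effects can be identified inside it.

Consider periods $t=0,\dots,T$ with $T\ge2$. Collect the treatment changes $X_t=D_t-D_{t-1}$ and the outcome changes $Z_t=Y_t-Y_{t-1}$ in vectors $X$ and $Z$. Write

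$$Z=\mu+G+U, \tag{1}$$

where $\mu$ contains period effects, $G$ contains causal effects, and $U$ is the unit's baseline deviation from the common trend. Strict exogeneity is $E[U\mid X]=0$. Any contrast across dates that removes unit effects has the form $c'Z$, and the concurrent restriction for that contrast is

$$E[c'U\mid c'X]=0. \tag{2}$$

Ishimaru's assumption is (2) for differences between two dates.

The main result, Theorem 4, concerns (2) for all contrasts. The selection bias $E[U\mid X]$ is then a divergence-free vector field with respect to the distribution of $X$. Causal effects form a triangular field, since period $t$ responds only to $X_1,\dots,X_t$. The regression $E[Z\mid X]$ has at most one decomposition into two such parts. Dynamic effects are therefore identified without functional form restrictions, instruments, proxies, or completeness conditions.

Section 2 develops the linear case as a numerical identity. Section 3 gives assignment mechanisms under which (2) holds exactly while leads and lags are both confounded. Section 4 establishes the identification results and provides an estimator. Section 5 revisits Ishimaru's minimum wage diagnostics.

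This paper contributes to the literature on difference-in-differences (DID) with general treatment paths. Existing dynamic estimators assume common trends given the whole path (de Chaisemartin and D'Haultfœuille, 2020, 2025) or sequentially given the past (Dukes et al., 2026). Both assumptions can fail in the models of Section 3. Other responses to pre-trends use bounds (Rambachan and Roth, 2023), proxies (Freyaldenhoven, Hansen, and Shapiro, 2019), or repeated measurements with completeness (Ishimaru, 2026). The closest economic precedent is symmetric differencing around a single selection date (Heckman and Robb, 1985; Chabé-Ferret, 2015). Flanders, Strickland, and Klein (2017) use future exposures to reduce confounding in time series.

The closest mathematical precedent concerns the recovery of a diffusion's drift from its stationary distribution. Dettling et al. (2023) prove that a triangular linear drift is unique, and Schwank and Drton (2026a,b) treat nonlinear drifts. The uniqueness arguments in Theorem 1 and Lemma A1 are versions of these facts, and I do not claim them as new. The contribution here is to show that concurrent common trends is such a divergence condition, to derive it from models of treatment assignment, and to determine its identifying power.

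## 2 Numerical Properties

Let $\Sigma=\operatorname{Var}(X)$ and $K=\operatorname{Cov}(Z,X)$, computed across units in either a balanced sample or the population. For $0\le s<t\le T$, let $c_{st}$ be the indicator vector of $\{s+1,\dots,t\}$, so that $c_{st}'Z=Y_t-Y_s$. Let $\mathcal I$ be the set of these vectors. The FD coefficient for dates $s$ and $t$ is

$$\beta_{st}=\frac{c_{st}'Kc_{st}}{c_{st}'\Sigma c_{st}}.$$

Each $k$-period FD coefficient, and hence the TWFE coefficient, is a weighted average of these $T(T+1)/2$ numbers. A linear response of outcomes to current and past treatment changes also has $T(T+1)/2$ coefficients. The following theorem maps the first set to the second.

For a square matrix $A$, define $\operatorname{fold}(A)$ as the lower-triangular matrix with diagonal entries $A_{tt}$ and entries $A_{ts}+A_{st}$ for $s<t$.

**Theorem 1.** *Suppose $\Sigma$ is positive definite, with lower-triangular Cholesky factor $L$. There is exactly one lower-triangular matrix $\Gamma^*$ such that replacing $Z$ by $Z-\Gamma^*X$ sets every $\beta_{st}$ to zero. It is*

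$$\Gamma^*=L\,\operatorname{fold}\!\big(L^{-1}K(L')^{-1}\big)\,L^{-1}, \tag{3}$$

*and it depends on the outcomes only through the coefficients $\beta_{st}$.*

When treatment changes are uncorrelated and have equal variances, $\Gamma^*=\operatorname{fold}(K\Sigma^{-1})$. In that case one regresses each outcome change on all past and future treatment changes, as in Chamberlain (1982), and then *adds each lead coefficient to the matching lag coefficient*. A distributed-lag regression discards the leads instead. Section 4.1 shows that (3) is the causal response under common trends at all horizons.

## 3 Common Trends and Feedback

### 3.1 Setup and the Common Trends Assumptions

Units are independent and identically distributed, $T$ is fixed, and unit subscripts are omitted. Population statements may be read as conditional on time-invariant covariates. Appendix B.2 adds time-varying covariates. Write $x_{\le t}=(x_1,\dots,x_t)$, and call $h:\mathbb R^T\to\mathbb R^T$ *triangular* if each $h_t$ depends only on $x_{\le t}$.

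**Assumption PO** (Potential Outcomes). *Holding $D_0$ and earlier treatment at their realized values, the outcome under treatment changes $x$ is $Y_t(x_{\le t})$, and $Y_t=Y_t(X_{\le t})$. With $Z(x)$ denoting the vector of changes in these outcomes, $Z(X)$ and $Z(0)$ are integrable.*

The terms in (1) are $\mu=E[Z(0)]$, $U=Z(0)-\mu$, and $G=Z(X)-Z(0)$. The effect of the realized treatment changes on $Y_t$ is $\tau_t=G_1+\dots+G_t$.

**Assumption CT($\mathcal C$)** (Concurrent Common Trends). *Equation (2) holds for every $c\in\mathcal C$.*

I write **CT** for CT($\mathcal I$) and **CTC** for common trends in all contrasts, CT($\mathbb R^T$). CT is Ishimaru's assumption at all horizons when units enter the panel having always received his baseline treatment level, or when effects are static and constant. CTC applies the same reasoning to second differences, after-minus-before averages, and every other contrast.

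Strict exogeneity implies CTC, which implies CT. With finite variances, CT implies that

$$\operatorname{Cov}(U,X)\text{ is skew-symmetric}; \tag{4}$$

see (A.1). Thus CT and CTC coincide when $(U,X)$ is jointly normal.

### 3.2 Assignment Mechanisms

Many treatments are stocks, such as capital, infrastructure, accumulated training, or a statutory wage floor. Economic conditions then affect the *level* of the outcome and the *rate of change* of the treatment. The next two models formalize this. In both, $\eta$ is an arbitrary unit type, $\alpha$ is a function of $\eta$, the $m_t$ are constants, and the latent processes are measurable and indexed by $r\in\mathbb R$.

**Assumption SF** (Stationary Factors). *Given $\eta$, the unit-specific processes $F_1,\dots,F_J$ are independent and strictly stationary, and*

$$Y_t(0)=\alpha+m_t+\sum_{j=1}^J b_jF_j(r_{jt})+\varepsilon_t,\qquad D_t=\nu_t+\sum_{j=1}^J a_j\int_0^{r_{jt}}F_j(r)\,dr.$$

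*The loadings $a_j,b_j$, the path $\nu$, and the clocks $0=r_{j0}\le\dots\le r_{jT}$ are functions of $\eta$. In addition, $E[\varepsilon_t\mid\eta,F]=0$ and $E[(1+|b_j|)|F_j(0)|]<\infty$.*

The leading case is $r_{jt}=t$. Other clocks allow the strength of confounding to vary across dates. The number of factors may exceed $T$, and their distributions and serial dependence are unrestricted.

**Assumption RS** (Reversible State). *Given $\eta$, the process $S$ is stationary and time-reversible, and*

$$Y_t(0)=\alpha+m_t+u(S(t),\eta)+\varepsilon_t,$$

*with $u(S(0),\eta)$ integrable and $E[\varepsilon_t\mid\eta,S,D]=0$. Given $(\eta,S)$, the distribution of $D_t-D_s$ depends on $S$ only through its occupation measure on $[s,t]$, that is, the time spent in each set of states.*

RS allows treatment to grow at any nonlinear function of the state. It also allows discrete policy changes whose hazard and size depend on the state. An example is log capital in the constant-returns investment model of Hayashi (1982), where capital growth depends only on the exogenous state. If that state is a stationary scalar diffusion, it is reversible.

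Let $\mathcal V$ be the set of continuously differentiable functions on $\mathbb R^T$ with bounded gradient.

**Theorem 2.** *Under Assumption PO:*

*(i) CTC holds if and only if*

$$E[\nabla V(X)'U]=0\quad\text{for all }V\in\mathcal V. \tag{5}$$

*(ii) SF implies CTC, and RS implies CT.*

*(iii) A bounded, continuously differentiable $w:\mathbb R^T\to\mathbb R^T$ satisfies $E[w(X)'U]=0$ in every model obeying SF if and only if $w$ is a gradient.*

When $X$ has density $p$, (5) says that $p(x)E[U\mid X=x]$ has zero divergence. To see why SF delivers this, slide the observation window of one factor forward in time. The vector $X$ moves in the direction of that factor's contribution to $U$, while stationarity keeps the distribution of $X$ fixed.

Part (iii) shows that CTC captures all smooth, fixed weightings of outcome changes that are free of selection bias throughout this class. TWFE and FD moments qualify, with $V$ quadratic when variances are finite. A moment that pairs $Z_t$ with $X_{t-1}$ alone does not.

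For example, take one factor with autocovariance $e^{-|r|}$, unit loadings, calendar time, $\nu=0$, and no treatment effect. Then

$$\operatorname{Cov}(U_1,X_2)=-\operatorname{Cov}(U_2,X_1)=\operatorname{Cov}(X_1,X_2)=(1-e^{-1})^2,\qquad \operatorname{Var}(X_t)=2e^{-1}.$$

TWFE and every FD coefficient are correctly zero. Yet a regression of $Z_2$ on $(X_2,X_1)$ reports an impact effect of $0.42$ and a lagged effect of $-0.77$. Here, controlling for treatment history creates the bias.

### 3.3 Implications for Diagnostics

Fix $s<u<t$. Regress $Y_u-Y_s$ and $Y_t-Y_u$ separately on a constant, $D_u-D_s$, and $D_t-D_u$. Let $\beta_{\rm lead}$ and $\beta_{\rm lag}$ be the respective coefficients on the nonconcurrent change. Ishimaru tests whether both vanish, noting that this tests a sufficient condition for CT. The restriction implied by CT itself is different.

**Corollary 1.** *Suppose PO and CT hold, $G=\tau X$ for a constant $\tau$, variances are finite, and $\Sigma$ is positive definite. Then*

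$$\beta_{\rm lead}\operatorname{Var}(D_t-D_u)+\beta_{\rm lag}\operatorname{Var}(D_u-D_s)=0.$$

*The same holds for regressions pooled over dates with period effects, with the variances summed over those dates.*

## 4 Causal Interpretation

### 4.1 Linear Effects and Staggered Adoption

**Assumption LE** (Linear Effects). *$E[G\mid X]=\Gamma X$ for a lower-triangular matrix $\Gamma$.*

LE permits any lag length and lets effects vary freely with calendar time.

In a binary staggered design, let $A\in\{1,\dots,T,\infty\}$ be the adoption date and $\pi_s=P(A=s)$. Define $\mathrm{ATT}(s,t)=E[\tau_t\mid A=s]$ and $\widetilde Y_t=Y_t-E[Y_t-Y_0\mid A>t]$.

**Theorem 3.** *Suppose PO and CT hold and $X$, $Z$, and $U$ have finite variances.*

*(i) If LE holds and $\Sigma$ is positive definite, then $\Gamma=\Gamma^*$.*

*(ii) In a staggered design with $\pi_1,\dots,\pi_T,\pi_\infty>0$, LE holds automatically, and for $1\le s\le t\le T$,*

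$$\mathrm{ATT}(s,t)=E[\widetilde Y_t-\widetilde Y_{s-1}\mid A=s]+\sum_{u=s+1}^t\frac{\pi_u}{\pi_s}E[\widetilde Y_s-\widetilde Y_{s-1}\mid A=u]. \tag{6}$$

*In such a design, every outcome distribution with finite variances is compatible with PO and CT.*

Individual FD coefficients mix effects at different lags, but the full collection recovers each of them. In (6), the first term is a DID comparison. The second corrects it using the pre-trends of later cohorts and vanishes under strict exogeneity.

### 4.2 Nonlinear Effects

**Assumption NS** (No Later Selection on Gains). *The function $g(x)=E[G\mid X=x]$ is triangular.*

NS allows any nonlinearity, interaction across lags, and variation over time. It allows gains to be related to past and current treatment, but future changes may carry no further information about them. It holds if the unit's response function $Z(\cdot)-Z(0)$ is independent of $X$, in which case $g$ is the average response function. Let $f=\mu+g$, so that $f(x)-f(x')=g(x)-g(x')$.

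**Theorem 4.** *Suppose PO and NS hold.*

*(i) (Identification) Under CTC, $f$ is identified almost surely, whatever the distribution of $X$. If $X$ has a density and $p_t$ is the density of $X_{\le t}$, then recursively for $t=1,\dots,T$,*

$$f_t(x_{\le t})=E[Z_t\mid X_{\le t}=x_{\le t}]+\frac1{p_t(x_{\le t})}\sum_{s<t}\frac{\partial}{\partial x_s}J_{st}(x_{\le t}), \tag{7}$$

*where derivatives are taken in the sense of distributions and*

$$J_{st}(x_{\le t})=p_{t-1}(x_{<t})\,E\big[(Z_s-f_s(X_{\le s}))\mathbf 1\{X_t\le x_t\}\,\big|\,X_{<t}=x_{<t}\big].$$

*If $0$ is in the support of $X$ and $g$ is continuous there with $g(0)=0$, then $\mu$ and $g$ are separately identified.*

*(ii) (Sufficient contrasts) If $X$ is bounded and no nonzero homogeneous polynomial vanishes on $\mathcal C$, then CT($\mathcal C$) implies CTC, so (i) applies.*

*(iii) (Necessary contrasts) Suppose a nonzero homogeneous polynomial vanishes on the nonempty set $\mathcal C$, and $X$ has a continuous positive density on some open ball. Then CT($\mathcal C$) does not identify $g$, even up to a constant.*

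*(iv) (No testable implications) Let $X$ have a density that is continuous and positive on an open convex set of probability one. Fix $\kappa<\infty$, and let $\mathcal P$ contain all data distributions with this distribution of $X$ and $E|Z|^2<\kappa$. At any sample size, a test with level $\alpha$ on the members of $\mathcal P$ compatible with PO, NS, and CTC has power at most $\alpha$ against every member of $\mathcal P$.*

The first term in (7) is the answer under strict exogeneity. The second is a correction computed from pre-trends: $J_{st}$ records how the earlier residual outcome change varies with the later treatment change. Equation (7) is the nonlinear counterpart of folding.

For bounded treatments with a regular density, parts (ii) and (iii) give a necessary and sufficient condition on the set of contrasts. Any set with nonempty interior suffices, including the contrasts $c\ge0$ or an arbitrarily small neighborhood of the longest difference. No finite set suffices. In particular, common trends at all horizons identifies linear dynamics but cannot identify unrestricted nonlinear dynamics.

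Part (iv) shows that all of the assumption is used for identification. Under strict exogeneity, NS would imply the testable restriction that $E[Z_1\mid X]$ depends only on $X_1$. Under CTC, no pre-trend can be detected as a violation.

### 4.3 Selection on Gains

NS can fail when units with larger returns persistently accumulate more treatment. The following model allows this. It is Ishimaru's distributed-lag model with unit-specific coefficients.

**Assumption RC** (Random Coefficients). *$G_t=\sum_{\ell=0}^{t-1}\gamma_\ell X_{t-\ell}$, where $\gamma=(\gamma_0,\dots,\gamma_{T-1})'$ is integrable and may depend arbitrarily on $(X,U)$.*

Let $B(x)$ be the lower-triangular Toeplitz matrix with first column $x$, so that $G=B(X)\gamma$. For a unit with $X_1\neq0$, define $\widehat\gamma=B(X)^{-1}(Z-\mu)$.

**Theorem 5.** *Suppose PO, RC, and CTC hold, $P(X=0)>0$, and $P(X_1\ne0)>0$. Then $\mu=E[Z\mid X=0]$, and $E[\gamma\mid X_1\ne0]$ is identified. If $\widehat\gamma$ is integrable on $\{X_1\ne0\}$, then*

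$$E[\gamma\mid X_1\ne0]=E[\widehat\gamma\mid X_1\ne0].$$

The unit-level estimate $\widehat\gamma$ is generally biased given the treatment path. The biases average to zero because every row of $B(x)^{-1}$ is a gradient. For example,

$$\widehat\gamma_1=\frac{Z_2-\mu_2}{X_1}-\frac{X_2(Z_1-\mu_1)}{X_1^2}$$

weights the outcome changes by the gradient of $x_2/x_1$. Units with $X=0$ serve only to identify $\mu$.

#### Remarks

Averages of correlated random coefficients are known to be identified under strict exogeneity (Chamberlain, 1992; Arellano and Bonhomme, 2012), and de Chaisemartin and D'Haultfœuille (2025) obtain such a result for distributed lags. Chamberlain (2022) shows that identification can fail under sequential exogeneity. Theorem 5 gives a different relaxation of strict exogeneity under which the entire average lag profile remains identified with fixed $T$. CTC and sequential exogeneity are not nested.

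### 4.4 Estimation

Estimation does not require the derivatives in (7). Let $\Omega(v)=(I-vv')e^{-|v|^2/2}$. Indexing units by superscripts, define

$$\widehat Q(h)=\frac1{N(N-1)}\sum_{n\ne m}\big(Z^n-h(X^n)\big)'\,\Omega(X^n-X^m)\,\big(Z^m-h(X^m)\big).$$

This criterion averages squared violations of (2) over contrasts. It follows the integrated moment approach of Bierens (1982) and Lavergne and Patilea (2013), and resembles the stationarity criterion of Lorch, Krause, and Schölkopf (2024).

For a specification $h(x)=H(x)\theta$ in which each column of $H$ is triangular, the first-order condition gives

$$\widehat\theta=\Big(\sum_{n\ne m}H(X^n)'\Omega(X^n-X^m)H(X^m)\Big)^{-1}\sum_{n\ne m}H(X^n)'\Omega(X^n-X^m)Z^m.$$

**Theorem 6.** *Suppose PO, NS, and CTC hold and $E|Z|^2<\infty$.*

*(i) If $f$ belongs to a class of bounded triangular functions that is compact in the supremum norm, any measurable minimizer of $\widehat Q$ over that class converges to $f$ in $L^2(P_X)$ in probability.*

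*(ii) If $f=H\theta$ and $E[H(X)'H(X)]$ is finite and nonsingular, then*

$$\sqrt N(\widehat\theta-\theta)\Rightarrow\mathcal N\big(0,\ \Psi^{-1}E[\Lambda(X)'RR'\Lambda(X)]\Psi^{-1}\big),$$

*where $R=Z-f(X)$, $\Lambda(x)=E[\Omega(X-x)H(X)]$, and $\Psi=E[\Lambda(X)'H(X)]$ is positive definite.*

Although the regressors are endogenous, the only rank condition is the one required for least squares.

### 4.5 Discussion: When Should We Fold?

Because these assumptions cannot be tested when dynamics are unrestricted, they must be defended by knowledge of treatment assignment. Four limits matter.

First, SF and RS let treatment respond to latent conditions that also drive the baseline outcome. They do not cover responses to the treatment's own effects, or partial adjustment of the stock toward a target. Concurrent common trends can fail in those cases.

Second, Theorem 3(ii) describes what CT implies under staggered adoption. The mechanisms of Section 3.2 concern recurring changes and do not by themselves justify CT for an absorbing treatment.

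Third, if $X$ is discrete, almost every contrast separates its support points, and CTC reduces to strict exogeneity. The gain for discrete treatments therefore comes from Theorem 3.

Fourth, delayed effects of changes made before period 0 are part of $U$. The results are most natural when the panel begins before treatment starts to vary. Appendix B.1 removes this limitation for constant lag coefficients.

## 5 Empirical Illustration

Ishimaru (2021, Table 1) reports lead and lag diagnostics for US state minimum wages, splitting each $k$-year window in half. The table reproduces the seven cases in which the joint null of zero coefficients is rejected at the 5% level. Standard errors are in parentheses, and only the last column is new.

| Outcome | $k$ | Lead | Lag | Joint $p$ | Sum |
|---|---|---|---|---|---|
| Teen employment | 2 | 0.101 (0.061) | −0.128 (0.070) | 0.019 | −0.027 |
| | 8 | −0.094 (0.061) | −0.021 (0.085) | 0.048 | −0.115 |
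| | 10 | −0.092 (0.050) | −0.121 (0.116) | 0.002 | −0.213 |
| Net job creation | 4 | 4.24 (1.53) | −4.24 (1.55) | 0.004 | 0.00 |
| | 6 | 2.99 (1.16) | −3.58 (1.53) | 0.017 | −0.59 |
| | 8 | 2.79 (1.28) | −1.45 (2.12) | 0.037 | 1.34 |
| | 10 | 4.18 (1.48) | −1.32 (2.27) | 0.005 | 2.86 |

If the two half-windows have similar pooled treatment variances, CT with a constant static effect predicts a sum near zero. Five of the seven pairs have opposite signs, and three nearly cancel. This is the pattern RS would produce if minimum wages were raised more often in good times. The two long-horizon teen employment pairs do not have this form, and point instead to dynamic effects or a failure of CT.

The comparison is descriptive. A formal test would require the treatment variances and the covariance of the estimates.

## 6 Conclusion

Common trends in concurrent changes is substantially weaker than strict exogeneity, and it holds exactly in broad classes of models with feedback. At all horizons, it identifies linear dynamic effects. In all contrasts, it identifies nonlinear dynamic effects or average heterogeneous lag profiles. Optimal convergence rates for the nonparametric estimator, and extensions to treatments that respond to their own effects, remain open.

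## Appendix A. Proofs of Results

The proofs rest on two equivalences and one lemma. First, for any $T\times T$ matrix $A$,

$$c'Ac=0\ \text{ for all }c\in\mathcal I\quad\Longleftrightarrow\quad A+A'=0. \tag{A.1}$$

To see this, put $Q(s,t)=c_{st}'Ac_{st}$ and $Q(s,s)=0$. Then $A_{tt}=Q(t-1,t)$, and for $s<t$,

$$A_{st}+A_{ts}=Q(s-1,t)-Q(s,t)-Q(s-1,t-1)+Q(s,t-1).$$

The reverse implication is immediate.

Second, CTC is equivalent to

$$E\big[c'U\,e^{\mathrm ic'X}\big]=0\quad\text{for all }c\in\mathbb R^T. \tag{A.2}$$

Iterated expectations give necessity. For sufficiency, replace $c$ by $rc$ and divide by $r\ne0$. This gives $E[c'Ue^{\mathrm irc'X}]=0$, which extends to $r=0$ by continuity. A finite signed measure with zero Fourier transform is zero, so (2) follows.

**Lemma A1.** *If $h$ is triangular, $E|h(X)|<\infty$, and $E[c'h(X)e^{\mathrm ic'X}]=0$ for all $c$, then $h(X)=0$ almost surely.*

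*Proof.* Suppose $h_1,\dots,h_{t-1}$ vanish almost surely, which is vacuous for $t=1$. For $c$ supported on the first $t$ coordinates, the hypothesis reads $c_tE[h_t(X_{\le t})e^{\mathrm ic'X}]=0$. The expectation vanishes when $c_t\neq0$, and hence for all such $c$ by continuity. Fourier uniqueness on $\mathbb R^t$ gives $h_t(X_{\le t})=0$. □

Below, $\chi$ is a smooth compactly supported function equal to one near the origin.

**Proof of Theorem 1.** By (A.1), the requirement is that $K-\Gamma^*\Sigma$ be skew-symmetric. Put $A=L^{-1}K(L')^{-1}$. The matrix (3) is lower triangular, and

$$K-\Gamma^*\Sigma=L\,(A-\operatorname{fold}(A))\,L'$$

is skew-symmetric because $A-\operatorname{fold}(A)$ is.

If $\Delta$ is the difference of two solutions, then $\Delta$ is lower triangular and $\Delta\Sigma$ is skew-symmetric. Suppose the first $t-1$ rows of $\Delta$ vanish. So do those of $\Delta\Sigma$, and skew-symmetry gives $(\Delta\Sigma)_{ts}=0$ for $s\le t$. The leading $t\times t$ block of $\Sigma$ is nonsingular, so row $t$ of $\Delta$ vanishes. Induction gives $\Delta=0$.

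Finally, $\operatorname{fold}(A)$ depends on $K$ only through $K+K'$. The identities following (A.1) recover $K+K'$ from $\Sigma$ and the $\beta_{st}$. □

**Proof of Theorem 2.** (i) Taking $V(x)=\sin(c'x)$ and $V(x)=\cos(c'x)$ in (5) gives (A.2).

Conversely, a smooth compactly supported $V$ can be written as $V(x)=\int e^{\mathrm ic'x}\widehat V(c)\,dc$ with $\widehat V$ rapidly decreasing. Fubini's theorem and (A.2) give (5) for such $V$. Mollification extends it to compactly supported $C^1$ functions. A general $V\in\mathcal V$ grows at most linearly. The gradients of $V(x)\chi(x/n)$ are therefore uniformly bounded and converge pointwise to $\nabla V$. Dominated convergence gives (5).

(ii) Assume SF, and fix $V\in\mathcal V$ and $j$. Condition on $\eta$ and on all factors other than $F_j$, and write $E_*$ for the conditional expectation. The process $F_j$ remains stationary.

Let $X(h)$ be the vector obtained from $X$ by replacing $F_j(\cdot)$ with $F_j(\cdot+h)$, and set

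$$v_t(h)=F_j(r_{jt}+h)-F_j(r_{j,t-1}+h).$$

The path $h\mapsto X(h)$ is absolutely continuous with derivative $a_jv(h)$. The pair $(X(h),v(h))$ is conditionally integrable, and its conditional distribution does not depend on $h$. Hence

$$0=E_*[V(X(1))-V(X(0))]=a_j\int_0^1E_*[\nabla V(X(h))'v(h)]\,dh=a_jE_*[\nabla V(X)'v(0)].$$

If $a_j\neq0$, the last expectation is zero. If $a_j=0$, it is also zero, because $X$ is then conditionally constant and $E_*[v(0)]=0$.

Now $\mu_t=m_t-m_{t-1}$, and $U$ is the sum over $j$ of the vectors $b_jv(0)$ plus the changes in $\varepsilon$. Multiply the zero expectation by $b_j$, integrate, and sum over $j$. The $\varepsilon$ terms contribute zero because $X$ is a function of $(\eta,F)$. This proves (5).

Next assume RS, and let $\phi$ be bounded and measurable. The conditional mean of $\phi(D_t-D_s)$ given $(\eta,S)$ is a function of $\eta$ and the occupation measure on $[s,t]$. The reflection $r\mapsto s+t-r$ preserves that measure and the conditional distribution of $S$. It reverses the sign of $u(S(t),\eta)-u(S(s),\eta)$. Thus

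$$E\big[\{u(S(t),\eta)-u(S(s),\eta)\}\,\phi(D_t-D_s)\big]$$

equals its own negative and is zero. The $\varepsilon$ terms again contribute zero, which gives CT.

(iii) Sufficiency follows from (i) and (ii). For necessity, fix $x\in\mathbb R^T$, $1\le s<t\le T$, and $a>0$. Take the single stationary factor $F(r)=\cos(r+\Theta)$, with $\Theta$ uniform on $[0,2\pi)$. Let its treatment loading be $a$ and its outcome loading be 1. Set $\varepsilon=0$, and let $\nu$ have changes $x$. Let the clock equal $0$ before date $s$, $\pi/2$ at dates $s,\dots,t-1$, and $\pi$ afterward. Then

$$X_s=x_s+a(\cos\Theta-\sin\Theta),\qquad X_t=x_t-a(\sin\Theta+\cos\Theta),$$

the other coordinates of $X$ equal those of $x$, and $U=a^{-1}\,dX/d\Theta$.

Therefore $2\pi a\,E[w(X)'U]$ is the line integral of $w$ around a circle of radius $a\sqrt2$ centered at $x$ in the $(s,t)$ plane. If it vanishes for every $a$, Green's theorem and $a\to0$ give $\partial_sw_t(x)=\partial_tw_s(x)$. Since $x$, $s$, and $t$ are arbitrary, $w$ is a gradient on $\mathbb R^T$. □

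**Proof of Corollary 1.** Let $v_1$ and $v_2$ be the variances of $c_{su}'X$ and $c_{ut}'X$, and let $v_{12}$ be their covariance. Put $\rho=\operatorname{Cov}(c_{su}'U,c_{ut}'X)$. By (4), $\operatorname{Cov}(c_{ut}'U,c_{su}'X)=-\rho$, and both concurrent covariances are zero. The effect $\tau$ enters only the concurrent coefficients. The normal equations give

$$\beta_{\rm lead}=\frac{\rho v_1}{v_1v_2-v_{12}^2},\qquad \beta_{\rm lag}=\frac{-\rho v_2}{v_1v_2-v_{12}^2}.$$

Pooling replaces each moment by its sum over dates. □

**Proof of Theorem 3.** (i) LE gives $K=\Gamma\Sigma+\operatorname{Cov}(U,X)$. By (4) and Theorem 1, $\Gamma=\Gamma^*$.

(ii) Here $X_s=\mathbf 1\{A=s\}$. Set $\Gamma_{ts}=E[G_t\mid A=s]$. By PO, $G_t=0$ on $\{A>t\}$, so LE holds. The matrix $\Sigma$ is positive definite because $X$ takes $T+1$ affinely independent values with positive probability.

CT for dates $(0,t)$ gives $E[Y_t-Y_0\mid A>t]=\mu_1+\dots+\mu_t$. For $r<t$, we have $D_t-D_r=\mathbf 1\{r<A\le t\}$, and $\tau_r=0$ on that event. CT for dates $(r,t)$ therefore gives

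$$E[\tau_t\mathbf 1\{r<A\le t\}]=E[(\widetilde Y_t-\widetilde Y_r)\mathbf 1\{r<A\le t\}].$$

This is trivially true for $r=t$ as well. Subtracting the case $r=s$ from the case $r=s-1$ and dividing by $\pi_s$ yields (6).

Given any data distribution, define $Z(x)=Z+\Gamma^*(x-X)$. These potential outcomes satisfy PO and reproduce the data. By Theorem 1, $c'U$ is uncorrelated with $c'X$ for $c\in\mathcal I$. Since $c'X$ is binary, CT follows. □

**Proof of Theorem 4.** (i) Put $R=Z-f(X)$. Then $E[R\mid X]=E[U\mid X]$, so (A.2) and (5) hold with $R$ in place of $U$. If two models generate the same data, the difference of their functions $f$ satisfies the hypothesis of Lemma A1 and is zero.

For (7), take a smooth compactly supported $\phi$ on $\mathbb R^t$, and let $V(x)=\int_{x_t}^\infty\phi(x_{<t},v)\,dv$. Then $V\in\mathcal V$. By (5) and Fubini's theorem,

$$E[R_t\phi(X_{\le t})]=\sum_{s<t}E\Big[R_s\int\mathbf 1\{X_t\le v\}\,\partial_s\phi(X_{<t},v)\,dv\Big]=\sum_{s<t}\int J_{st}\,\partial_s\phi.$$

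Hence $p_t\{E[Z_t\mid X_{\le t}=\cdot\,]-f_t\}=-\sum_{s<t}\partial_sJ_{st}$ as distributions, which is (7). Under the condition at the origin, $\mu=\lim_{\epsilon\downarrow0}E[f(X)\mid |X|<\epsilon]$.

(ii) This part and the next adapt the sharp Cramér–Wold argument of Cuesta-Albertos, Fraiman, and Ransford (2007). For each integer $n\ge0$, the function $c\mapsto E[c'U(c'X)^n]$ is a homogeneous polynomial that vanishes on $\mathcal C$. It is therefore identically zero. Since $X$ is bounded, summing the exponential series gives (A.2).

(iii) Let $q$ be the polynomial. Its degree is positive because $\mathcal C$ is nonempty. Choose a nonzero smooth $\psi$ with compact support inside the ball and away from the origin. Define $e=q(\nabla)\psi/p$ on the ball, where $p$ is the density, and $e=0$ elsewhere. The function $e$ is bounded and continuous. Integration by parts gives

$$E[e(X)e^{\mathrm ic'X}]=q(-\mathrm ic)\int\psi(x)e^{\mathrm ic'x}dx.$$

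The right side is not identically zero, so $e(X)$ is not almost surely zero. It vanishes at $c=0$, so $e(X)$ has mean zero and is not constant. It also vanishes at every multiple of each $c\in\mathcal C$, so $E[e(X)\mid c'X]=0$ for those $c$.

Starting from any model satisfying the assumptions, replace $Z_T(x)$ by $Z_T(x)+e(x)-e(X)$. The data and $\mu$ are unchanged. The component $U_T$ becomes $U_T-e(X)$, so CT($\mathcal C$) still holds. The function $g_T$ becomes $g_T+e$, so NS still holds with a different $g$.

(iv) Let $O$ be the convex set. In $L^2(P_X;\mathbb R^T)$, let $\mathcal T$ be the triangular functions, and let $\mathcal N$ be the orthogonal complement of $\{\nabla V:V\in\mathcal V\}$.

*Step 1: $\mathcal T+\mathcal N$ is dense.* Let $w$ be orthogonal to both spaces. Orthogonality to $\mathcal T$ gives $E[w_t(X)\mid X_{\le t}]=0$ for each $t$. Orthogonality to $\mathcal N$ makes $w$ an $L^2(P_X)$ limit of gradients. The density is locally bounded below on $O$, so the convergence also holds in $L^2_{\rm loc}(O)$. Thus $\partial_uw_t=\partial_tw_u$ as distributions on $O$.

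Suppose $w_u=0$ for all $u>t$, which is vacuous for $t=T$. Then $\partial_uw_t=0$ for all $u>t$. On each open box in $O$, $w_t$ is therefore almost everywhere a function of $x_{\le t}$. Countably many boxes cover $O$, and each section of $O$ with $x_{\le t}$ fixed is connected, so the same holds on $O$. Hence $w_t(X)=E[w_t(X)\mid X_{\le t}]=0$. Backward induction gives $w=0$.

*Step 2: approximation of the data distribution.* Fix a member of $\mathcal P$. By Step 1, there are $f\in\mathcal T$ and $b\in\mathcal N$ such that

$$e=f+b-E[Z\mid X=\cdot\,]$$

has arbitrarily small norm $\delta<1$. If $\delta=0$, put $Z^\dagger=Z$. Otherwise, put $Z^\dagger=Z+\xi e(X)/\delta$, where $\xi$ is an independent Bernoulli variable with mean $\delta$. Then

$$E[Z^\dagger\mid X]=f(X)+b(X),\qquad E|Z^\dagger-Z|^2=\delta,\qquad P(Z^\dagger\ne Z)\le\delta.$$

For small $\delta$, the new distribution belongs to $\mathcal P$.

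Redefine each $f_t$ on a null set so that $f_t(0)=0$, and set $Z^\dagger(x)=Z^\dagger-f(X)+f(x)$. This model has $G=f(X)$ and $E[Z^\dagger(0)\mid X]=b(X)$. Linear functions belong to $\mathcal V$, so $E[b(X)]=0$ and $E[U\mid X]=b(X)$. The model thus satisfies PO, NS, and, by (5), CTC.

Samples of size $N$ from the two distributions are within $N\delta$ in total variation. The rejection probability under the original distribution is therefore at most $\alpha+N\delta$. Let $\delta\to0$. □

**Proof of Theorem 5.** By Fubini's theorem, $P(c'X=0,\ X\neq0)=0$ for Lebesgue-almost every $c$. For these $c$, CTC gives $c'E[U\mathbf 1\{X=0\}]=0$. Hence $E[U\mid X=0]=0$ and $\mu=E[Z\mid X=0]$.

Identify $x$ with the power series $x(z)=\sum_{\ell=0}^{T-1}x_{\ell+1}z^\ell$ modulo $z^T$. The matrix $B(x)$ represents multiplication by $x(z)$. For $x_1\neq0$, define $\lambda(x)\in\mathbb R^T$ by

$$\sum_{\ell=0}^{T-1}\lambda_\ell(x)z^\ell=\log\{\operatorname{sign}(x_1)\,x(z)\}\pmod{z^T}.$$

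On each of the half-spaces $\{x_1>0\}$ and $\{x_1<0\}$, this is a diffeomorphism onto $\mathbb R^T$, with inverse $\pm\exp$. Its differential is division by $x(z)$, so its Jacobian is $B(x)^{-1}$.

Let $W$ be smooth with compact support. The function $V=W\circ\lambda$, extended by zero on $\{x_1=0\}$, is then smooth with compact support. Since $B(X)^{-1}U=\widehat\gamma-\gamma$, equation (5) gives

$$E[\nabla W(\lambda(X))'\widehat\gamma\mid X_1\ne0]=E[\nabla W(\lambda(X))'\gamma\mid X_1\ne0]. \tag{A.3}$$

The left side is a function of the data distribution.

Take $W_n(\lambda)=\lambda_\ell\chi(\lambda/n)$. Its gradients are uniformly bounded and converge pointwise to the coordinate vector for lag $\ell$. By dominated convergence, the right side of (A.3) converges to $E[\gamma_\ell\mid X_1\ne0]$, which is therefore identified. If $\widehat\gamma$ is integrable, the left side converges to $E[\widehat\gamma_\ell\mid X_1\ne0]$. □

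**Proof of Theorem 6.** Let $\Phi$ be the standard normal distribution on $\mathbb R^T$. Differentiating its characteristic function twice gives $\Omega(v)=\int cc'e^{\mathrm ic'v}\,d\Phi(c)$. Since (A.2) holds for $R$,

$$Q(h):=E[\widehat Q(h)]=\int\big|E[c'\{f(X)-h(X)\}e^{\mathrm ic'X}]\big|^2d\Phi(c). \tag{A.4}$$

The integrand is continuous. By Lemma A1, $Q(h)=0$ for a triangular $h$ if and only if $h(X)=f(X)$ almost surely.

(i) The kernel $\Omega$ and the function class are bounded. Hence $\widehat Q$ is Lipschitz on the class in the supremum norm, with constant at most a fixed multiple of $1+N^{-1}\sum_n|Z^n|$, and $Q$ is Lipschitz as well. The law of large numbers for U-statistics and a finite covering give $\sup_h|\widehat Q(h)-Q(h)|\to_p0$. On the compact subset where $\|h-f\|_{L^2(P_X)}\ge\epsilon$, $Q$ is bounded away from zero, while $Q(f)=0$. Consistency follows.

(ii) The calculation in (A.4) gives

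$$v'\Psi v=\int\big|E[c'H(X)v\,e^{\mathrm ic'X}]\big|^2d\Phi(c).$$

By Lemma A1 and the nonsingularity of $E[H'H]$, this is positive for $v\neq0$. Moreover, $\widehat\theta-\theta=\widehat\Psi^{-1}\widehat S$, where $\widehat\Psi\to_p\Psi$ and

$$\widehat S=\frac1{N(N-1)}\sum_{n\ne m}H(X^n)'\Omega(X^n-X^m)R^m.$$

The summand is square integrable because $\Omega$ is bounded and distinct units are independent. Its mean given unit $n$ is zero, since (A.2) implies $E[\Omega(x-X)R]=0$ for every $x$. Its mean given unit $m$ is $\Lambda(X^m)'R^m$.

A U-statistic with a square-integrable kernel differs from its projection by $o_p(N^{-1/2})$ (Hoeffding, 1948). Thus

$$\sqrt N\,\widehat S=N^{-1/2}\sum_m\Lambda(X^m)'R^m+o_p(1),$$

and the central limit theorem completes the proof. □

## Appendix B. Key Extensions

### B.1 Short Horizons and Treatment Changes before the Panel

Without covariates, Ishimaru's dynamic model with constant coefficients and $M$ lags implies

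$$Z_t=\mu_t+\sum_{\ell=0}^M\gamma_\ell X_{t-\ell}+U_t.$$

Here $X_t$ may be nonzero for $t\le0$, and $U$ refers to outcomes under a permanently constant baseline treatment. He expresses each $k$-period FD coefficient $\beta_{\mathrm{FD},k}$ as a mixture of the $\gamma_\ell$. The following result shows that this mixture can be inverted.

**Theorem B1.** *Suppose variances are finite and $X_t-E[X_t]$ is covariance stationary, with a spectral measure $\sigma$ of infinite support. Suppose (2) holds for differences of length $k=1,\dots,M+1$, where $M+1\le T$. Then $\beta_{\mathrm{FD},1},\dots,\beta_{\mathrm{FD},M+1}$ and the autocovariances of $X$ through lag $2M$ determine $\gamma_0,\dots,\gamma_M$.*

*Proof.* Let $\varphi_k(\omega)=k+2\sum_{j=1}^{k-1}(k-j)\cos j\omega$. For $k\le M+1$, common trends gives

$$\beta_{\mathrm{FD},k}\int\varphi_k\,d\sigma=\int\varphi_k(\omega)\sum_{\ell=0}^M\gamma_\ell\cos(\ell\omega)\,d\sigma(\omega).$$

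These equations involve autocovariances only through lag $2M$. The functions $\varphi_1,\dots,\varphi_{M+1}$ span the cosine polynomials of degree at most $M$. The difference of two solutions therefore gives a cosine polynomial that is orthogonal to itself in $L^2(\sigma)$. It vanishes on an infinite set of frequencies, so it is zero. □

### B.2 Time-Varying Covariates

Let $W_t$ be time-varying covariates and $C$ time-invariant covariates. Ishimaru's conditional common trends assumption is

$$E[c_{st}'U\mid c_{st}'X,W_t-W_s,C]=E[c_{st}'U\mid W_t-W_s,C]\quad\text{for all }s<t.$$

His linearity and time homogeneity assumption states that $E[c_{st}'X\mid W_t-W_s,C]$ equals $(W_t-W_s)'\delta$ plus an affine function of $C$, with $\delta$ common to all $(s,t)$. Let $\widetilde X_t$ be the residual from projecting $X_t-(W_t-W_{t-1})'\delta$ on $(1,C)$.

**Theorem B2.** *Suppose PO and these two assumptions hold, variances are finite, and $\operatorname{Var}(\widetilde X)$ is positive definite. If $E[G\mid X,W,C]=\Gamma X$ with $\Gamma$ lower triangular, then $\Gamma$ is the unique lower-triangular matrix for which*

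$$\operatorname{Cov}(Z,\widetilde X)-\Gamma\operatorname{Cov}(X,\widetilde X)$$

*is skew-symmetric.*

*Proof.* Linearity and time homogeneity give

$$c_{st}'\widetilde X=c_{st}'X-E[c_{st}'X\mid W_t-W_s,C].$$

Iterated expectations then yield, for every $c\in\mathcal I$,

$$c'\operatorname{Cov}(U,\widetilde X)c=0,\qquad c'\operatorname{Cov}(X,\widetilde X)c=c'\operatorname{Var}(\widetilde X)c.$$

By (A.1), the first equality shows that $\Gamma$ has the stated property. The second shows that the symmetric part of $\operatorname{Cov}(X,\widetilde X)$ is $\operatorname{Var}(\widetilde X)$, so all its leading principal blocks are nonsingular. The uniqueness argument in the proof of Theorem 1 uses only this fact. □
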